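# RATES OF CONVERGENCE AND LIMIT LAWS FOR MONOTONE CONSTANT STEP STOCHASTIC APPROXIMATION ON AN ARBITRARY CONVEX BODY

Claude

*Autonomous unpublished manuscript*

Let $\Pi_G$ denote projection onto a convex body $G\subset R^r$, and consider the algorithm $X^\varepsilon_{n+1}=\Pi_G(X^\varepsilon_n+\varepsilon b(X^\varepsilon_n,\xi_n))$. Here $b$ is bounded and Lipschitz, and the noise is stationary, weakly dependent and non-degenerate. Suppose that the negative of the mean field is strongly monotone, or is the gradient of a convex function with a single minimizer in $G$. With no condition on $\partial G$ or on the position of the stable point, we find the size of the long run error in every direction, up to constant factors and a term of order $\varepsilon$. It is the width of a certain cap of $G$. We also identify all limit laws, as $\varepsilon\to0$, of the error normed by this cap. The error splits into blocks which move on separate time scales. Each block is governed by a monotone operator, obtained by averaging over the faster blocks. For semialgebraic data no subsequences are needed, and the norming factors are rational powers of $\varepsilon$. Blocks of negligible size can change the law of the largest one, and the algorithm can fail to be asymptotically normal even when the minimizer of the sample average is.

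AMS Subject Classification. Primary 62L20; Secondary 60F05, 60H10, 47H05.

Key words: Constrained stochastic approximation, rate of convergence, non-normal limits, monotone operators, averaging.

## 1. Introduction.

Let $G\subset R^r$ be compact and convex with nonempty interior, and let $\Pi_G$ be the nearest point map onto $G$. We study

$$X^\varepsilon_{n+1}=\Pi_G(X^\varepsilon_n+\varepsilon b(X^\varepsilon_n,\xi_n)). \tag{1.1}$$

Let $\Theta$ be the stable point of the mean dynamics. In the classical interior case, $(X_n^\varepsilon-\Theta)/\sqrt\varepsilon$ is asymptotically a Gauss–Markov process. Kushner and Dupuis (1986) pointed out that the underlying linearization breaks down on $\partial G$, and that a normal limit should not be expected there. Lacking a theory of rates, they measured performance by large deviations estimates of escape times. We take up the question which they had to leave aside: how should $X_n^\varepsilon-\Theta$ be normed, and what is its limit law?

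The answers found so far require a particular local structure. Pflug (1986) and Buche and Kushner (2002) obtained limit laws for regular constraints, among them the laws of reflected linear diffusions. For decreasing steps, Duchi and Ruan (2021) and Davis, Drusvyatskiy and Jiang (2024) proved asymptotic normality of averaged procedures when the active constraints form a smooth manifold and strict complementarity holds. Law, Walton and Yang (2025) gave exponential concentration bounds at sharp minima. For unconstrained flat minima, Chen, Mou and Maguluri (2022) suggested non-normal limits. These are studied, under power type conditions on the flatness, by Wang et al. (2026) and Zhang, Mao and Mukherjee (2026).

We assume no such structure. The step is constant, the noise is non-degenerate, and the mean field satisfies a monotonicity condition. This condition covers strongly monotone problems and smooth convex minimization with a unique solution. We describe the stationary law or, more generally, the law at a time drawn uniformly from a long run.

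Theorem 1 gives the size of the error in each direction. Theorem 2 identifies the limit laws. There can be as many as $r$ scales, and the law on each depends on the mean force exerted by the smaller, faster components. Theorem 3 gives closed formulas for a class of gradient problems, and a converse. The forces matter already for the cone of $2\times2$ positive semidefinite matrices, where they turn a half-normal law into a chi law whose degrees of freedom depend on the noise.

Some of the ingredients are familiar from other subjects. A drift caused by a varying cross-section occurs for diffusions in narrow tubes (Freidlin and Spiliopoulos, 2008). Nested Gibbs laws like those in Theorem 3 occur for smooth systems coupled to two heat baths (Allahverdyan and Nieuwenhuizen, 2000). Our averaging argument adapts the monotonicity method of Minty and Tartar, as used in homogenization (Chiadò Piat, Dal Maso and Defranceschi, 1990).

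Section 2 gives the assumptions and definitions, and Section 3 the results and two examples. Section 4 describes the method and derives the basic estimates. The limit equations are studied in Section 5, and the proofs are completed in Sections 6 and 7.

## 2. Assumptions.

Write $N_G(x)$ for the cone of outward normals to $G$ at $x$, and a prime for transposition. The positive constants $C$ and $\kappa$ do not depend on $\varepsilon$, and can change from line to line.

**(A1)** The sequence $\{\xi_n,-\infty<n<\infty\}$ is stationary and ergodic. The function $b$ is bounded, and is Lipschitz in $x\in G$ uniformly in $\xi$. With $\bar b(x)=Eb(x,\xi_0)$, the series
$$\rho_n(x)=\sum_{j\ge n}E[b(x,\xi_j)-\bar b(x)\mid \xi_i,\ i<n]$$
converges, and its sum is bounded and Lipschitz in $x$, with nonrandom constants.

The condition on the series holds for i.i.d. noise and for finite irreducible aperiodic Markov chains. It also holds for moving averages $\xi_n=\sum_{j\ge0}g_j\psi_{n-j}$ of bounded i.i.d. variables with $\sum j|g_j|<\infty$, if $b$ and $b_x$ are Lipschitz in $\xi$.

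**(A2)** The field $F=-\bar b$ is monotone on $G$. There are $\Theta\in G$, $\alpha\ge1$ and a continuous convex function $f$ on $G$, zero at $\Theta$ and positive elsewhere, such that
$$F(x)\cdot(x-z)\ge f(x)-\alpha f(z),\qquad x,z\in G. \tag{2.1}$$

We take $\Theta=0$. There are two main cases.

(a) $F=\nabla f$, where $f$ is convex with unique minimizer $0$ in $G$, and $f(0)=0$. Here $\alpha=1$.

(b) $F$ is strongly monotone with modulus $m$ and Lipschitz constant $\Lambda$, and $0$ is the solution of $-F(x)\in N_G(x)$. Here $f(x)=F(0)\cdot x+m|x|^2/2$ and $\alpha=\Lambda^2/m^2$, since $(F(x)-F(0))\cdot(x-z)\ge m|x|^2-\Lambda|x||z|$.

**(A3)** With $\zeta_n=b(0,\xi_n)-\bar b(0)$, the matrix $\Sigma=\lim_n n^{-1}\operatorname{cov}\sum_1^n\zeta_j$ is positive definite.

The initial value $X_0^\varepsilon\in G$ can be random, if it is conditionally independent of $\{\xi_j,j\ge0\}$ given $\{\xi_j,j<0\}$. Choose any integer $N=N_\varepsilon\ge\varepsilon^{-2}$. Let $n_\varepsilon$ be uniform on $\{1,\dots,N\}$ and independent of everything else, and define the *long run error* $\hat X^\varepsilon=X^\varepsilon_{n_\varepsilon}$. If the algorithm is stationary, then $\hat X^\varepsilon$ has the stationary law.

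**Scalings.** Define the *cap* $G_\varepsilon=\{x\in G:f(x)\le\varepsilon\}$, and let $w_\varepsilon(e)$ be its width in the direction of the unit vector $e$.

Let $R^r=V_1\oplus\dots\oplus V_k$ be an orthogonal decomposition, with projections $P_j$. Write $y_j=P_jy$, and use $y_{\le j}$, $y_{<j}$, $y_{>j}$, $V_{\le j}$ in the obvious way. Given orthogonal matrices $R_\varepsilon\to I$ and numbers $\ell_j=\ell_j(\varepsilon)>0$, set
$$L_\varepsilon=R_\varepsilon\sum_j\ell_jP_j,\qquad A^\varepsilon(y)=\varepsilon^{-1}L_\varepsilon'(F+N_G)(L_\varepsilon y),\qquad \varphi^\varepsilon(y)=\varepsilon^{-1}f(L_\varepsilon y). \tag{2.2}$$
Outside $L_\varepsilon^{-1}G$, the set $A^\varepsilon(y)$ is empty and $\varphi^\varepsilon(y)=\infty$. We call $\{L_\varepsilon\}$ a *scaling*, along a sequence $\varepsilon\to0$, if:

(S1) $\ell_{j+1}/\ell_j\to0$ for $j<k$, and either $\ell_k=\varepsilon$ or $\varepsilon/\ell_k\to0$;

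(S2) the sets $L_\varepsilon^{-1}G_\varepsilon$ are uniformly bounded and contain a common ball;

(S3) the graphs of $A^\varepsilon$ converge to the graph of a maximal monotone operator $A$.

Scalings do not involve the noise, and every sequence $\varepsilon\to0$ has a subsequence which carries one (Lemma 1). We call level $j$ *discrete* if $\ell_j=\varepsilon$, and *diffusive* otherwise. Only level $k$ can be discrete. Let $O_k$ be the interior of $\operatorname{dom}A$, and $O_j$ its projection on $V_{\le j}$, with $O_0=\{0\}$. These sets are nonempty, open and convex.

**The level equations.** Suppose that $A_j$ is maximal monotone on $V_{\le j}$, with
$$O_j\subset\operatorname{dom}A_j\subset\bar O_j. \tag{2.3}$$
For $z\in O_{j-1}$, the *level $j$ equation at $z$* is
$$u(t)=u(0)+W(t)-K_j(t),\qquad dK(t)\in A_j(z,u(t))\,dt. \tag{2.4}$$
Here $u$ and $W$ take values in $V_j$, $K$ takes values in $V_{\le j}$, and $K(0)=W(0)=0$.

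At a diffusive level, $W$ is a Wiener process with covariance $\Sigma_j=P_j\Sigma P_j$. The pair $(u,K)$ is continuous and nonanticipative, $(z,u(t))\in\bar O_j$, and $K$ has locally bounded variation. The inclusion means that the absolutely continuous part of $dK$ has density in $A_j(z,u(t))$, and that the singular part points along outward normals to $\bar O_j$ at $(z,u(t))$.

At a discrete level, $t$ is an integer and the increments of $W$ have the joint law of $\{P_k\zeta_n\}$. The inclusion means that $K(t)-K(t-1)\in A_k(z,u(t))$.

A solution is *stationary* if the joint law of $u$ and the increments of $(K,W)$ is invariant under time shifts, and the variation of $K$ on $[0,1]$ is integrable. Its *mean force* is $EK_{<j}(1)$.

## 3. Main results.

THEOREM 1. *Assume (A1)–(A3). There is $C$ such that, for all small $\varepsilon$ and all unit vectors $e$,*
$$C^{-1}w_\varepsilon(e)-\varepsilon\ \le\ \inf_{a\in R}E|e\cdot\hat X^\varepsilon-a|\ \le\ E|e\cdot\hat X^\varepsilon|\ \le\ Cw_\varepsilon(e).$$

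THEOREM 2. *Assume (A1)–(A3), and let $\{L_\varepsilon\}$ be a scaling.*

(i) *There are unique maximal monotone operators $A_k=A,A_{k-1},\dots,A_1$ which satisfy (2.3) and the following rule. For $j\ge2$ and $z\in O_{j-1}$, the set $A_{j-1}(z)$ contains the mean force of each stationary solution of (2.4).*

(ii) *For each $j$ and $z\in O_{j-1}$, equation (2.4) has stationary solutions, and $u(\cdot)$ has the same law in all of them. Let $\pi_j(z,\cdot)$ be the law of $u(0)$. At a discrete level, with $G(z)=\{u:(z,u)\in\bar O_k\}$, the process $u$ is the projected random walk*
$$u(n+1)=\Pi_{G(z)}\big(u(n)+P_kb(0,\xi_n)\big). \tag{3.1}$$

(iii) *$L_\varepsilon^{-1}\hat X^\varepsilon$ converges in distribution to a vector $y$ with law*
$$\pi_1(dy_1)\,\pi_2(y_1,dy_2)\cdots\pi_k(y_{<k},dy_k). \tag{3.2}$$
*That is, $y_{<j}\in O_{j-1}$ w.p.1, and $\pi_j(y_{<j},\cdot)$ is the conditional law of $y_j$ given $y_{<j}$.*

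(iv) *For each $j$, take the first $j$ blocks of $L_\varepsilon^{-1}X^\varepsilon_n$ at the times $n=n_\varepsilon+\lfloor t\ell_j^2/\varepsilon^2\rfloor$. Their finite dimensional distributions converge to those of $(y_{<j},u(t))$, where, given $y_{<j}$, $u$ is the stationary solution of (2.4) at $y_{<j}$.*

**Remarks.** Since scalings exist along subsequences, (3.2) accounts for every limit law of the error normed by the cap. In case (b) with $\Theta$ interior and $F$ differentiable, there is one level, $A$ is linear, and (2.4) is the usual Gauss–Markov equation. The term $-\varepsilon$ in Theorem 1 is needed, because the algorithm never leaves a vertex whose normal cone contains all values of $b(0,\xi)$.

COROLLARY. *Assume (A1) and (A3), and let $G$ be semialgebraic. Suppose that either (a) holds with $f$ semialgebraic, or (b) holds with $F$ differentiable at $0$. Then there is a scaling, defined for all small $\varepsilon$, with $\ell_j=\varepsilon^{\gamma_j}$ and rational $0<\gamma_1<\dots<\gamma_k\le1$. In case (b), $\gamma_1\ge1/2$. Thus Theorem 2 holds as $\varepsilon\to0$ without passing to a subsequence.*

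**The Gradient Case.** In case (a), $A=\partial\varphi$, where $\varphi$ is the epigraphical limit of $\varphi^\varepsilon$. The function $\varphi$ is closed, convex and coercive, its domain has interior, and $\varphi\ge0=\varphi(0)$. Call any such function *admissible*, and put $\varphi_k=\varphi$. The functions $\varphi_{j-1}$ below are defined on $O_{j-1}$ and then extended by closure.

THEOREM 3. *Assume (A1), (A3) and (a). In* (i) *and* (ii), *let $\{L_\varepsilon\}$ be a scaling.*

(i) *Suppose that level $k$ is discrete. Then $\nabla f(0)\ne0$ and $\dim V_k\le\dim N_G(0)$. If the sets $G(z)$ are translates of one another, as they are when $\dim V_k=1$, then $A_{k-1}=\partial\varphi_{k-1}$, where $\varphi_{k-1}(z)=\min_u\varphi(z,u)$.*

(ii) *Suppose that level $j$ is diffusive, that $A_j=\partial\varphi_j$ with $\varphi_j$ closed, convex and coercive, and that $\Sigma_j=2T_jI$ on $V_j$ (which is automatic if $\dim V_j=1$). Set*
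$$\varphi_{j-1}(z)=-T_j\log\int_{V_j}e^{-\varphi_j(z,u)/T_j}\,du .$$
*Then $\pi_j(z,du)$ is proportional to $e^{-\varphi_j(z,u)/T_j}du$, and $A_{j-1}=\partial\varphi_{j-1}$. Here and in* (i), *the new function is again convex and coercive.*

(iii) *Let $0$ be interior to $G$. Every orthogonal decomposition and every admissible $\varphi$ arise together from some convex $C^\infty$ function $f$ and some scaling with no discrete level.*

In particular, let $\nabla f(0)=0$ and $\Sigma=2TI$. Then (3.2) has density proportional to $e^{-\varphi/T}$. The limit laws for such problems are therefore exactly the log-concave densities with a mode at $0$, and the limit is normal if and only if $\varphi$ is quadratic.

**Example 1.** Let $G$ be the part of the cone $\{x_1,x_3\ge0,\ x_2^2\le2x_1x_3\}$ in the unit ball. This cone is isometric to that of the $2\times2$ positive semidefinite matrices. Take $f(x)=x_3+|x|^2/2$ in case (a). Then $L_\varepsilon=\operatorname{diag}(\varepsilon^{1/2},\varepsilon^{3/4},\varepsilon)$ is a scaling, and $\varphi=y_3+y_1^2/2$ on the cone. Theorem 3 gives
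$$\varphi_2=\frac{y_1^2}2+\frac{y_2^2}{2y_1},\qquad \varphi_1=\frac{y_1^2}2-\frac{\Sigma_{22}}4\log y_1+\text{const}.$$
So the leading component $y_1$ has density proportional to
$$y_1^{\Sigma_{22}/(2\Sigma_{11})}\exp(-y_1^2/\Sigma_{11}),\qquad y_1>0. \tag{3.3}$$
Given $y_1$, the component $y_2$ is centered normal with variance $\Sigma_{22}y_1/2$. The difference $y_3-y_2^2/(2y_1)$ is independent of both, and has the stationary law of the queueing recursion $Q_{n+1}=(Q_n+b_3(0,\xi_n))^+$. If the two small components were eliminated by minimization, as in second order sensitivity analysis, the power of $y_1$ in (3.3) would be missed.

**Example 2.** Let $G$ be the part of $\{x_3\ge(x_1^4+|x_2|^3)^{1/2}\}$ in the unit ball. Let $b(x,\xi)=\xi-(0,0,1)$, with bounded centered i.i.d. noise of covariance $2I$, so that $f(x)=x_3$.

The minimizer of $x_3-v\cdot x$ over $G$ has $x_3=O(|v|^2)$, hence $x_2=O(|v|^{4/3})$, and it equals $(v_1/2,0,0)+o(|v|)$. So the minimizer of the sample average is asymptotically normal.

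For the algorithm, $L_\varepsilon=\operatorname{diag}(\varepsilon^{1/2},\varepsilon^{2/3},\varepsilon)$ is a scaling, and $y_1$ has density proportional to
$$p(y_1)=\int\exp\big(-(y_1^4+|y_2|^3)^{1/2}\big)\,dy_2 .$$
This function is even, and $p(0)-p(y_1)=o(y_1^2)$ by dominated convergence. Hence $y_1$ is not normal.

## 4. The Method of Proof, and the Basic Estimates.

We compare the algorithm with auxiliary processes which use the same noise, but whose slow blocks are frozen. By monotonicity, the comparison gives an inequality for the slow blocks alone, with a negligible remainder. These inequalities identify the limit on a given time scale, once the mean forces of the frozen processes are known. Those forces are found by the same argument on the next faster scale. So the operators $A_j$ are built from the fastest level to the slowest, and the law (3.2) in the opposite order.

We use the following facts from Rockafellar and Wets (1998, Chapter 12). In them, $B$ is maximal monotone.

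(M1) For symmetric positive definite $Q$, the map $(I+QB)^{-1}$ is single valued and continuous on the whole space. Either $\operatorname{dom}B$ lies in a hyperplane, or its interior is convex and dense in it. On that interior, $B$ is locally bounded and almost everywhere single valued.

(M2) $B+N_D$ is maximal monotone if the closed convex set $D$ meets the interior of $\operatorname{dom}B$. Also, $F+N_G$ is maximal monotone.

(M3) Graph convergence of maximal monotone operators is equivalent to pointwise convergence of the maps $(I+B)^{-1}$. A sequence with $0\in B(0)$ has a subsequence with a maximal monotone limit. For closed convex functions with minimum value $0$ at the origin, epigraphical convergence is equivalent to graph convergence of the subdifferentials (Attouch's theorem).

Taking $z=0$ in (2.1) and using maximality, we get $0\in(F+N_G)(0)$.

LEMMA 1. *Every sequence $\varepsilon\to0$ has a subsequence which carries a scaling. For any scaling, $\ell_1\to0$ and $O_k$ is not empty. For each $c\in O_k$ there are $\kappa,C$ such that, for small $\varepsilon$, $c$ is interior to $\operatorname{dom}A^\varepsilon$ and*
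$$s\cdot(y-c)\ge\kappa(|s|+|y|)-C\qquad\text{whenever } s\in A^\varepsilon(y). \tag{4.1}$$

*Proof.* By John's theorem, $G_\varepsilon$ lies between its largest inscribed ellipsoid and the concentric $r$-fold dilate of that ellipsoid. The axes tend to zero, since $G_\varepsilon$ shrinks to $\{0\}$. They are at least $\kappa\varepsilon$, since $G_\varepsilon\supset\varepsilon G_1$. Take a subsequence along which the directions of the axes converge, and their ratios to one another and to $\varepsilon$ converge in $[0,\infty]$. Grouping comparable axes gives (S1). A further subsequence gives (S2) and, by (M3), (S3).

Now take any scaling. By (S2), $\ell_1\to0$. By (S2) and convexity, $\varphi^\varepsilon(y)\ge\kappa|y|-1$. By (2.1),
$$s\cdot(y-w)\ge\varphi^\varepsilon(y)-\alpha\varphi^\varepsilon(w)\qquad\text{for } s\in A^\varepsilon(y). \tag{4.2}$$
If the $\varphi^\varepsilon$ are uniformly bounded on a ball about $c$, we take $w=c+\kappa s/|s|$ and obtain (4.1).

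This applies to the center of the ball in (S2), and the resulting inequality passes to $A$. If $\operatorname{dom}A$ lay in a hyperplane, any multiple of the normal could be added to $s\in A(y)$, which contradicts the inequality. So $O_k$ is not empty.

Given $c\in O_k$, enclose it in the interior of a simplex in $O_k$. Each vertex is a limit of points $w^\varepsilon$ having bounded $s^\varepsilon\in A^\varepsilon(w^\varepsilon)$. By (4.2), $\varphi^\varepsilon(w^\varepsilon)\le s^\varepsilon\cdot w^\varepsilon\le C$. By convexity, the $\varphi^\varepsilon$ are uniformly bounded near $c$. ∎

**The normed algorithm.** Fix a scaling. Put $h_j=\varepsilon/\ell_j$ and $H=\sum h_jP_j$. Then $h_j/h_{j+1}\to0$ and $Nh_1^2\to\infty$, and we can suppose that $h_k\le1$. Let $Y(n)=L_\varepsilon^{-1}X_n^\varepsilon$. The vector removed by the projection in (1.1) lies in $N_G(X^\varepsilon_{n+1})$. Hence
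$$Y(n+1)=Y(n)+H\eta(n)-H^2S(n+1),\qquad S(n+1)\in A^\varepsilon(Y(n+1)), \tag{4.3}$$
where $\eta(n)=R_\varepsilon'[b(X_n^\varepsilon,\xi_n)-\bar b(X^\varepsilon_{n+1})]$.

We make the usual martingale decomposition. The variables
$$\mu_n(x)=b(x,\xi_n)-\bar b(x)+\rho_{n+1}(x)-\rho_n(x)$$
are bounded martingale differences for the $\sigma$-algebras $\sigma(X_0^\varepsilon,\xi_i,i<n)$. They are Lipschitz in $x$, and $E\mu_n(0)\mu_n(0)'=\Sigma$. With $\mu(n)=R_\varepsilon'\mu_n(X_n^\varepsilon)$ and $\rho(n)=R_\varepsilon'\rho_n(X_n^\varepsilon)$,
$$\eta(n)=\mu(n)+\rho(n)-\rho(n+1)+O(\varepsilon). \tag{4.4}$$

**The frozen processes.** For $1\le i<k$ and $z\in O_i$, choose $c\in O_k$ with $c_{\le i}=z$. Define $(Y^z,S^z)$ by requiring that $Y^z(0)=c$, that $Y^z_{\le i}(n)=z$ and $S^z(n)\in A^\varepsilon(Y^z(n))$, and that the equation in (4.3) hold in the blocks $j>i$, *with the same $\eta(n)$*.

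By (M2), the sum of $A^\varepsilon$ and the normal cone of the plane $\{y_{\le i}=z\}$ is maximal. So by (M1), each step has a solution, and $Y^z(n+1)$ is unique. We take the possible $S^z(n+1)$ of least norm. The resulting process is adapted.

LEMMA 2. *For the normed algorithm and for each frozen process, and for $0\le m\le N$,*
$$E\big[|Y(n_\varepsilon+m)|+|S(n_\varepsilon+m)|\big]\le C. \tag{4.5}$$
*If $z\in O_i$, $1\le i<k$, and $h=h_{i+1}$, then for each $T$, small $\varepsilon$ and $0\le m\le N$,*
$$E\Big(h^2\sum_{m<n\le m+T/h^2}|S^z(n_\varepsilon+n)|\Big)^2\le C_T. \tag{4.6}$$

*Proof.* For the algorithm itself, take $i=0$ and any $c\in O_k$. Put $v(n)=H^{-1}(Y(n)-c)+\rho_{>i}(n)$. By (4.3) and (4.4),
$$v(n+1)+HS_{>i}(n+1)=v(n)+\mu_{>i}(n)+O(\varepsilon).$$
The squared norm of the left side is at least
$$|v(n+1)|^2+2S(n+1)\cdot(Y(n+1)-c)-|\rho(n+1)|^2 .$$
Also $\varepsilon|v(n)|\le C$, because $L_\varepsilon Y(n)\in G$. Thus (4.1) gives
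$$|v(n+1)|^2+2\kappa\big(|S(n+1)|+|Y(n+1)|\big)\le|v(n)|^2+2v(n)\cdot\mu(n)+C. \tag{4.7}$$
Take expectations and sum over $n<2N$. Since $|v(0)|^2\le CN$, we obtain (4.5).

For a frozen process, let $q_n=h|v(n)|$ and $Z_n=q_n^2+2\kappa h^2q_n$. Then $q_n\le|Y(n)|+C$ and $Z_0\le C$. By (4.7),
$$Z_{n+1}+2\kappa h^2|S(n+1)|\le Z_n-2\kappa h^2q_n+\Delta_n+Ch^2, \tag{4.8}$$
where the $\Delta_n$ are martingale differences with $|\Delta_n|\le Chq_n$. Drop the term in $S$ and cube. This gives
$$EZ_{n+1}^3-EZ_n^3\le h^2E\big[-6\kappa q_n^5+C(1+q_n)^4\big]\le h^2(C-\kappa Eq_n^5).$$
Hence $\sum_{n\le3N}Eq_n^5\le CN$. Now sum (4.8) over the window in (4.6). The sum in (4.6) is at most a constant times the initial value of $Z$, plus a martingale, plus $CT$. Averaged over $n_\varepsilon$, these terms have bounded second moments. ∎

*From now on, time is counted from $n_\varepsilon$.* We record two consequences.

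(T1) A time shift by $m$ steps changes the joint law of all the processes by at most $m/N$ in total variation. This tends to zero if $m=O(h_1^{-2})$.

(T2) By (4.5), $E|X_n^\varepsilon|\le C\ell_1\to0$. So $\eta(n)-\zeta_n$ and $\mu(n)-\mu_n(0)$ tend to zero in mean square, uniformly in $0\le n\le N$. At a diffusive level, (4.4) shows that $h_j\sum_{0\le n<\lfloor t/h_j^2\rfloor}\eta(n)$ differs from a martingale by $O(h_j+t\ell_j)$. That martingale has jumps $O(h_j)$, and its quadratic variation tends to $t\Sigma$ by the ergodic theorem. It therefore converges to a Wiener process with covariance $\Sigma$. Joint limits of adapted processes are nonanticipative with respect to this Wiener process.

## 5. Properties of the Level Equations.

LEMMA 3. *Let $U$ be open and convex, and let $B$ be maximal monotone with $U\subset\operatorname{dom}B\subset\bar U$. Let $y\in\bar U$ and $p$ be given. Suppose that for each $w$ in a dense subset of $U$ there is $s\in B(w)$ with $(y-w)\cdot(p-s)\ge0$. Then $p\in B(y)$. Moreover, a monotone operator with domain $U$ has exactly one maximal monotone extension with domain in $\bar U$.*

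*Proof.* By local boundedness, the hypothesis holds for every $w\in U$. Let $\tilde p\in B(\tilde y)$, and fix $c\in U$ and $s_c\in B(c)$. For $0<t<1$, put $w=(1-t)(y+\tilde y)/2+tc\in U$, and take the corresponding $s$. The numbers
$$(y-w)\cdot(p-s),\qquad(\tilde y-w)\cdot(\tilde p-s),\qquad(c-w)\cdot(s_c-s)$$
are nonnegative. In their sum with weights $(1-t)/2$, $(1-t)/2$, $t$, the vector $s$ cancels. Letting $t\to0$ gives $(y-\tilde y)\cdot(p-\tilde p)\ge0$. By maximality, $p\in B(y)$.

This also proves uniqueness of the extension. For existence, take any maximal extension and add $N_{\bar U}$, using (M2). ∎

LEMMA 4. *Let $A_j$ be maximal monotone and satisfy (2.3), with $A_j=A$ if $j=k$. Consider stationary solutions of (2.4).*

(i) *If $s$ and $\tilde s$ are mean forces at $z$ and $\tilde z$, then $(z-\tilde z)\cdot(s-\tilde s)\ge0$.*

(ii) *If all mean forces at $z$ equal $s$, then $K_{<j}(T)/T\to s$ in $L^1$ for each stationary solution at $z$.*

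(iii) *The law of $u(\cdot)$ is determined by $z$. At a discrete level, (3.1) holds. At a diffusive level, $(z,u(0))\in O_j$ w.p.1, and the law of $u(0)$ gives no mass to any hyperplane of $V_j$.*

*Proof.* (i) Realize the two solutions with the same $W$, conditionally independently given $W$. By monotonicity,
$$0\le|u(T)-\tilde u(T)|^2\le|u(0)-\tilde u(0)|^2+2(z-\tilde z)\cdot\big(K_{<j}(T)-\tilde K_{<j}(T)\big).$$
Divide by $T$, apply the ergodic theorem to each solution, and take expectations.

(ii) Extend the solution to negative times by stationarity. A shift invariant random variable is then measurable with respect to the remote past. It is also independent of the increments of $W$, which are ergodic. So conditioning on it leaves a stationary solution. Apply this to $\bar K=\lim K_{<j}(T)/T$. We get $E[\bar K\mid\bar K\in D]=s$ for every set $D$ of positive probability. Hence $\bar K=s$.

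(iii) First let the level be diffusive. By (M2), $B(u)=P_jA_j(z,u)$ is maximal monotone on $V_j$, and its domain has interior. The process $u$ solves $du+B(u)dt\ni dW$.

We use the theorem of Cépa (1998). If $B$ is maximal monotone, its domain has interior, and $\beta,\sigma$ are Lipschitz, then $du+B(u)dt\ni\beta(u)dt+\sigma(u)dW$ has a unique strong solution from each point of $\overline{\operatorname{dom}B}$. Thus $u$ is a Markov process, and it is enough to show that two ergodic invariant laws $\pi,\tilde\pi$ coincide.

We do this by asymptotic coupling (Hairer, Mattingly and Scheutzow, 2011). Let $g$ be bounded and Lipschitz. Choose starting points $a,\tilde a$ from which the time averages of $g$ converge w.p.1 to $\pi(g),\tilde\pi(g)$. Let $u$ start at $a$. Let $\tilde u$ start at $\tilde a$, with the same noise and the added drift $u-\tilde u$. By monotonicity, $|u(t)-\tilde u(t)|\le e^{-t}|a-\tilde a|$. The added drift is therefore bounded in $L^2(0,\infty)$. By Girsanov's theorem, the law of $\tilde u$ is equivalent to that of the unperturbed solution from $\tilde a$. Hence $\pi(g)=\tilde\pi(g)$.

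For a unit vector $e\in V_j$, the continuous semimartingale $e\cdot u$ has quadratic variation $(e\cdot\Sigma e)t$. By the occupation formula, it spends zero time at each value. So hyperplanes have no mass.

Next fix a time $t$ at which $K$ is differentiable w.p.1. Suppose that $u(t)$ is on the boundary of $\{u:(z,u)\in\bar O_j\}$, and choose an outward unit normal $\nu$ there, measurably. Then $\nu\cdot(W(t+\delta)-W(t))\le O(\delta)$ as $\delta\downarrow0$. This has probability zero, by the law of the iterated logarithm. Since $z\in O_{j-1}$, interior points of the section lie in $O_j$.

Now let the level be discrete, so that $j=k$. Let $s\in A(y)$, and take $s^\varepsilon\in A^\varepsilon(y^\varepsilon)$ with $(y^\varepsilon,s^\varepsilon)\to(y,s)$. Write $s^\varepsilon=p^\varepsilon+\nu^\varepsilon$, where $p^\varepsilon=\varepsilon^{-1}L_\varepsilon'F(L_\varepsilon y^\varepsilon)$ and $\nu^\varepsilon$ is normal to $L_\varepsilon^{-1}G$. Since $p^\varepsilon\in A^\varepsilon(y^\varepsilon)$, (4.1) gives
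$$\kappa|p^\varepsilon|-C\le p^\varepsilon\cdot(y^\varepsilon-c)\le s^\varepsilon\cdot(y^\varepsilon-c).$$
So $p^\varepsilon$ and $\nu^\varepsilon$ are bounded. Any limit of $\nu^\varepsilon$ is normal to $\bar O_k$ at $y$, and $P_kp^\varepsilon\to P_kF(0)$. Thus
$$s\in A(z,u)\quad\text{implies}\quad s_k-P_kF(0)\in N_{G(z)}(u). \tag{5.1}$$
This turns (2.4) into (3.1).

Extend two stationary solutions to negative times, and join them conditionally independently over the same noise. The pair is stationary. Let $d(n)=u(n)-\tilde u(n)$, and let $\nu(n),\tilde\nu(n)$ be the vectors removed by the projections. Then
$$|d(n+1)|^2+|\nu(n+1)-\tilde\nu(n+1)|^2\le|d(n)|^2 .$$
A stationary nonincreasing sequence is constant. So $\nu=\tilde\nu$, and $d(n)=d$ does not depend on $n$.

Since $\nu(n)$ is normal at both $u(n)$ and $u(n)-d$, we have $\nu(n)\cdot d=0$. Therefore
$$d\cdot\sum_{m=0}^{n-1}b(0,\xi_m)=d\cdot(u(n)-u(0)),$$
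which is bounded in probability. Being invariant, $d$ is independent of the noise. The central limit theorem and (A3) now force $d=0$. ∎

## 6. Averaging, and the Proofs of Theorems 1 and 2.

Let $(\mathrm H_j)$ be the following statement. The operators $A_k,\dots,A_j$ of Theorem 2(i) exist and are unique. Moreover, if $j<k$, then for each $w\in O_j$ at which $A_j$ is single valued,
$$h_j^2\sum_{0<n\le t/h_j^2}S^w_{\le j}(n)-tA_j(w)\to0 \tag{6.1}$$
in probability, uniformly on bounded $t$-intervals. Clearly $(\mathrm H_k)$ holds.

Let $(Y,S)$ be either the normed algorithm or, if $j\ge2$, the process frozen at some $z\in O_{j-1}$. With $n(t)=\lfloor t/h_j^2\rfloor$, define
$$y^\varepsilon(t)=Y_{\le j}(n(t)),\qquad K^\varepsilon(t)=h_j^2\sum_{0<n\le n(t)}S_{\le j}(n),\qquad W^\varepsilon(t)=h_j\sum_{0\le n<n(t)}\eta_j(n).$$

LEMMA 5. *Assume $(\mathrm H_j)$, and suppose that $Y_{<j}(0)$ converges in distribution to a law carried by $O_{j-1}$. Then each subsequence has a further subsequence along which the finite dimensional distributions of $(y^\varepsilon,K^\varepsilon,W^\varepsilon)$ converge to those of a process $((z,u),K,W)$. Here $z$ is constant in time and, given $z$, $(u,K,W)$ is a stationary solution of (2.4).*

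*Proof.* By (4.5), the variation of $K^\varepsilon$ on a bounded interval has bounded mean. For $l<j$, the change of $Y_l$ by time $n(t)$ is either zero or
$$\frac{h_l}{h_j}\,h_j\sum_{0\le n<n(t)}\eta_l(n)-\Big(\frac{h_l}{h_j}\Big)^2K_l^\varepsilon(t).$$
This tends to zero in probability, uniformly on bounded intervals. In the same sense, then,
$$y^\varepsilon(t)=x^\varepsilon(t)-K_j^\varepsilon(t),\qquad x^\varepsilon(t)=y^\varepsilon(0)+W^\varepsilon(t)+o(1). \tag{6.2}$$
By (4.5) and (S3), the pairs $(Y(n),S(n))$ are tight and their limits lie on the graph of $A$. By (T1), limit processes are stationary. As in Lemma 4(ii), we can condition on the invariant variable $z$. Together with (T2), this proves the lemma at a discrete level.

Let the level be diffusive. Choose a countable dense set of points $w\in O_j$ at which $s=A_j(w)$ is a single vector. We claim that, for each such $w$ and $t_1<t_2$,
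$$\int_{(t_1,t_2]}(y^\varepsilon-w)\cdot(dK^\varepsilon-s\,dt)\ge-o_P(1). \tag{6.3}$$
If $j=k$, approximate $(w,s)$ by points of the graph of $A^\varepsilon$, and use monotonicity and (4.5).

If $j<k$, let $D(n)=Y(n)-Y^w(n)$. In the blocks beyond $j$ the noise cancels, so that
$$|H^{-1}D_{>j}(n)|^2-|H^{-1}D_{>j}(n-1)|^2\le-2D_{>j}(n)\cdot(S-S^w)_{>j}(n).$$
By monotonicity of $A^\varepsilon$, the right side is at most $2(Y_{\le j}(n)-w)\cdot(S-S^w)_{\le j}(n)$. Summing,
$$h_j^2\sum_{n(t_1)<n\le n(t_2)}(Y_{\le j}(n)-w)\cdot(S-S^w)_{\le j}(n)\ \ge\ -\frac12\Big(\frac{h_j}{h_{j+1}}\Big)^2|D(n(t_1))|^2 . \tag{6.4}$$
The right side tends to zero in probability, by (4.5).

The left sides of (6.3) and (6.4) differ by $\int(y^\varepsilon-w)\cdot dJ^\varepsilon$, where $J^\varepsilon$ is the process in (6.1). Now $J^\varepsilon\to0$ uniformly, and its variation is tight. Split $y^\varepsilon$ as in (6.2). The integral of $x^\varepsilon-w$ tends to zero because $x^\varepsilon$ is tight with continuous limits. The integral of $K_j^\varepsilon$ tends to zero by integration by parts. This proves (6.3).

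By Helly's theorem, the $K^\varepsilon$ are tight in $L^1_{\rm loc}$. Pass to a subsequence and use a Skorokhod representation. We can then suppose that, w.p.1:

- $x^\varepsilon\to x$ and $W^\varepsilon\to W$ uniformly on bounded intervals;
- the variations of $K^\varepsilon$ on bounded intervals stay bounded;
- $K^\varepsilon(t)\to K(t)$ for almost all $t$, where $K$ is right continuous.

Put $y=x-K_j=(z,u)$. Then $y(t)\in\bar O_j$ for all $t$.

For almost all $t_1<t_2$ we have $\int(x^\varepsilon-w)\cdot dK^\varepsilon\to\int(x-w)\cdot dK$, since $x$ is continuous. Also,
$$\int_{(t_1,t_2]}K_j^\varepsilon\cdot dK_j^\varepsilon\ \ge\ \tfrac12|K_j^\varepsilon(t_2)|^2-\tfrac12|K_j^\varepsilon(t_1)|^2\ \to\ \int_{(t_1,t_2]}\tfrac12\big(K_j(t)+K_j(t-)\big)\cdot dK_j .$$
Let $\bar y(t)=(y(t)+y(t-))/2$. It follows from (6.3) that, w.p.1 and for all the chosen $w$,
$$(\bar y-w)\cdot(dK-A_j(w)\,dt)\ge0\quad\text{as a measure on }(0,\infty). \tag{6.5}$$

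At a jump of $K$, (6.5) gives $(\bar y-w)\cdot\Delta K\ge0$ for all $w\in\bar O_j$. The choice $w=y(t-)$ gives $\Delta K_j=0$. Then $(z-w_{<j})\cdot\Delta K_{<j}\ge0$ for all $w$. Since $z$ lies in the open set $O_{j-1}$, we get $\Delta K_{<j}=0$. So $K$ is continuous.

Take densities in (6.5) with respect to $dt+|dK|$. The singular part of $dK$ is normal to $\bar O_j$. By Lemma 3, the absolutely continuous part has density in $A_j(y)$. After subtracting $K(0)$ from $K$, we have a solution of (2.4). It is nonanticipative by (T2) and stationary by (T1). The variation of $K$ is integrable by Fatou's lemma.

Finally, by (T1), the expectation of a bounded Lipschitz function of finitely many values of $y^\varepsilon$ and increments of $(K^\varepsilon,W^\varepsilon)$ differs by $o(1)$ from its average over time shifts in $[0,1]$. So convergence for almost all $t$ implies convergence of the finite dimensional distributions. ∎

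**Proof of Theorem 2.** Let $j\ge2$, and assume $(\mathrm H_j)$. Applied to $Y^z$, Lemma 5 gives a stationary solution at each $z\in O_{j-1}$. By Lemma 4(i), the mean forces form a monotone operator with domain $O_{j-1}$. Lemma 3 gives its unique maximal extension $A_{j-1}$ with domain in $\bar O_{j-1}$.

To prove (6.1) for $j-1$, let $A_{j-1}(z)=\{s\}$. It is enough to work along a subsequence given by Lemma 5 for $Y^z$. Fix $t_0$ and an integer $T$, and put $\lambda=(h_{j-1}/h_j)^2\to0$. Cover the first $t_0/h_{j-1}^2$ steps by consecutive windows of $\lfloor T/h_j^2\rfloor$ steps. For small $\varepsilon$, at most $2t_0/(\lambda T)$ windows are needed. Summing over the $i$-th window, define
$$\theta_i=h_j^2\sum\big(S^z_{<j}(n)-s\big),\qquad \beta_i=h_j^2\sum\big(|S^z(n)|+|s|\big).$$
On $[0,t_0]$, the norm of the expression in (6.1) for $j-1$ is at most
$$\lambda\sum_i|\theta_i|+\lambda\max_i\beta_i+o(1).$$
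By (4.6), the second term has mean $O(\lambda^{1/2})$. By (4.6), (T1) and Lemma 5, $E|\theta_i|\to E|K_{<j}(T)-Ts|$, uniformly in $i$. So the upper limit of the mean of the bound is at most $2t_0E|K_{<j}(T)/T-s|$. By Lemma 4(ii), this tends to zero as $T\to\infty$. Thus $(\mathrm H_{j-1})$ holds, and (i) follows by induction.

Now apply Lemma 5 to the algorithm itself, for $j=1,\dots,k$ in turn. For $j=1$ the hypothesis on $Y_{<j}$ is empty. So stationary solutions exist at level 1 as well, and (ii) follows from Lemma 4(iii).

Suppose that $Y_{<j}(0)$ converges to the law given by the first $j-1$ factors of (3.2), and that this law is carried by $O_{j-1}$. By Lemmas 5 and 4(iii), all subsequences give the same limit for $y^\varepsilon$. This is the limit in (iv), and its value at time $0$ has the law given by the first $j$ factors. If $j<k$, the level is diffusive, so this law is carried by $O_j$. Parts (iii) and (iv) follow by induction. ∎

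**Proof of Theorem 1.** If no $C$ works, there are $\varepsilon\to0$ and unit vectors $e_\varepsilon$ for which one of the bounds fails with constants tending to infinity. Take a subsequence with a scaling. By (S2), $w_\varepsilon(e)$ and $|L_\varepsilon'e|$ are comparable, uniformly in $e$. By (4.5), $E|e\cdot\hat X^\varepsilon|\le C|L_\varepsilon'e|$. So it is the lower bound that fails.

Then both $\varepsilon$ and $\inf_aE|e_\varepsilon\cdot\hat X^\varepsilon-a|$ are $o(|L_\varepsilon'e_\varepsilon|)$. Let $v$ be a limit point of $L_\varepsilon'e_\varepsilon/|L_\varepsilon'e_\varepsilon|$. The first relation shows that $v$ has no component in a discrete level. The second shows that $v\cdot y$ is constant under (3.2).

Let $j$ be the last index with $v_j\ne0$. Level $j$ is diffusive. By Lemma 4(iii), the conditional law of $v\cdot y$ given $y_{<j}$ has no atoms. This is a contradiction. ∎

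**Proof of the Corollary.** In both cases $f$ is semialgebraic. So the John ellipsoid of $G_\varepsilon$ is a semialgebraic function of $\varepsilon$, and its orthonormal axes can be chosen semialgebraically. As $\varepsilon\downarrow0$, a bounded semialgebraic function has a limit, and a positive one is asymptotic to a multiple of a rational power of $\varepsilon$. Hence the construction in Lemma 1 gives (S1) and (S2) with $\ell_j=\varepsilon^{\gamma_j}$, without subsequences.

In case (a), $(I+A^\varepsilon)^{-1}y$ is bounded and semialgebraic in $\varepsilon$ for each $y$. So (S3) follows from (M3).

In case (b), $\ell_1=O(\sqrt\varepsilon)$. The preceding argument applies when $F$ is replaced by its linearization at $0$, which is also monotone. The replacement changes $A^\varepsilon$ by $o(\ell_1^2/\varepsilon)=o(1)$, uniformly on bounded sets. So it does not change the graph limit. ∎

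## 7. Proof of Theorem 3.

By (M3), $A=\partial\varphi$, and by the proof of Lemma 1, $\varphi$ is admissible. A closed convex function is coercive exactly when it is bounded below by some $\kappa|y|-C$. Both operations defining $\varphi_{j-1}$ preserve such a bound. They also preserve convexity, the second by Prékopa's theorem that marginals of log-concave functions are log-concave.

(i) By (5.1), $\varphi(z,u)-F(0)\cdot u$ does not depend on $u\in G(z)$. For $x\in G$ and $t>0$, the points $L_\varepsilon^{-1}(t\varepsilon x)$ converge to $tP_kx$, and $\varphi^\varepsilon\le tf(x)$ at these points. So $P_kx$ is a direction of recession of $\bar O_k$, and hence of each $G(z)$. Coercivity now gives
$$F(0)\cdot P_kx\ge\kappa|P_kx|,\qquad x\in G.$$
Thus $F(0)\ne0$, and $N_G(0)$ contains a ball of $V_k$ about $-P_kF(0)$. If $\dim V_k=1$, the sets $G(z)$ are half-lines with a common direction.

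Suppose that $G(z)=g(z)+D$ for a fixed set $D$. Then $\varphi(z,g(z)+v)-\varphi_{k-1}(z)$ depends only on $v\in D$. Take a stationary solution at $z$. Apply the subgradient inequality at $(z,u(1))$ to the point $(\tilde z,u(1)+g(\tilde z)-g(z))$. This gives
$$\varphi_{k-1}(\tilde z)-\varphi_{k-1}(z)\ge K_{<k}(1)\cdot(\tilde z-z)+K_k(1)\cdot(g(\tilde z)-g(z)).$$
By (2.4) and stationarity, $EK_k(1)=0$. So the mean force lies in $\partial\varphi_{k-1}(z)$, and Lemma 3 gives $A_{k-1}=\partial\varphi_{k-1}$.

(ii) Let $\psi^m(y)=\min_w\{\varphi_j(w)+m|y-w|^2\}$. These convex functions have Lipschitz gradients and increase to $\varphi_j$. They have a common lower bound $\kappa|y|-C$, and their gradients converge to $\partial\varphi_j$ as graphs. Fix $c=(z,c_j)\in O_j$. The $\psi^m$ are uniformly bounded near $c$, so
$$\nabla\psi^m(y)\cdot(y-c)\ge\kappa|\nabla\psi^m(y)|-C. \tag{7.1}$$

The diffusion $du=-\nabla_u\psi^m(z,u)dt+dW$ has a stationary law proportional to $e^{-\psi^m(z,u)/T_j}du$. Start it in this law, and put $K^m(t)=\int_0^t\nabla\psi^m(z,u(s))ds$. Its mean force is $\nabla\bar\psi^m(z)$, where
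$$\bar\psi^m(z)=-T_j\log\int e^{-\psi^m(z,u)/T_j}du .$$
Each moment of the stationary laws is bounded in $m$. So (7.1) and Itô's formula for $|u-c_j|^2$ bound the variation of $K^m$ in $L^2$ on bounded intervals.

The limiting argument of Lemma 5, in the form used for $j=k$, now applies as $m\to\infty$. It gives a stationary solution of (2.4). By dominated convergence, its marginal law is the stated one. By uniform integrability, its mean force is a limit point of $\nabla\bar\psi^m(z)$. This point lies in $\partial\varphi_{j-1}(z)$, since the convex functions $\bar\psi^m$ increase to $\varphi_{j-1}$ on $O_{j-1}$. Lemmas 4(iii) and 3 complete the proof.

(iii) Let $\chi_m(y)=\min_w\{\varphi(w)+m|y-w|\}$. Smooth $(\chi_m-1/m)^+$ with a mollifier of radius $1/(2m^2)$. The resulting function $\psi_m$ is smooth, convex, nonnegative and coercive, and it vanishes near $0$. The $\psi_m$ converge epigraphically to $\varphi$.

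Choose successively $L_m=\sum_j\ell_{j,m}P_j$ and $\varepsilon_m$, with $\varepsilon_0=1$. Take $\ell_{j+1,m}=\ell_{j,m}/m$, and take $L_m$ so small that:

- $L_my\in G$ and $\psi_i(L_i^{-1}L_my)=0$ for $i<m$ and $|y|\le m$;
- $|L_my|\le1/m$ whenever $\psi_m(y)=0$.

Then take $\varepsilon_m\le\min(\varepsilon_{m-1},\ell_{k,m})/m$ so small that $\varepsilon_m\psi_m(L_m^{-1}x)$ has $C^m$ norm at most $2^{-m}\varepsilon_{m-1}$ on a fixed ball containing $G$.

The function $f(x)=\sum_m\varepsilon_m\psi_m(L_m^{-1}x)$ is convex and $C^\infty$, and it vanishes only at $0$. For $|y|\le m$,
$$\big|f(L_my)/\varepsilon_m-\psi_m(y)\big|\le2^{-m}.$$
So the normed functions converge epigraphically to $\varphi$. Since $\varphi$ is admissible, (S2) holds for large $m$. Condition (S1) holds by construction, and (S3) by (M3). ∎
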